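# An $\tilde O\big((n^{1/3}+(nk)^{1/4})L\big)$-Iteration Algorithm for Rank-$k$ Semidefinite Programs with a Constant Relative Dual Spectral Gap

Claude

*Autonomous unpublished manuscript*

We give an interior-point algorithm for semidefinite programming (SDP) whose iteration count depends on an optimal dual slack matrix instead of the order $n$ of the matrices. Suppose that there is a complementary optimal pair $(X^*,S^*)$, that at most $k\ge1$ eigenvalues of $S^*$ lie below $\delta$, and that the starting matrix is within Frobenius distance $\delta D$ of $S^*$. The numbers $\delta,k,D$ and a size bound $R$ are inputs, and $L=\ln(R/\epsilon)$ for accuracy $\epsilon$. Under these assumptions:

• The algorithm finds an $\epsilon$-accurate primal-dual solution in $\tilde O\big((\sqrt k+k^{1/4}D^{1/2}+D^{2/3})L\big)$ Newton iterations.

• If the largest eigenvalue of $S^*$ is $O(\delta)$, a cold start needs $\tilde O\big((n^{1/3}+(nk)^{1/4})L\big)$ iterations. This improves the exponent in the classical $O(\sqrt nL)$ bound whenever $k\le n^{1-\Omega(1)}$.

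• A warm start with $D\le\sqrt k$ needs $\tilde O(\sqrt kL)$ iterations.

• No interior feasible point, uniqueness, nondegeneracy, or error bound is needed, and the bounds do not involve the conditioning of the constraints.

## 1. Introduction

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$, with inner product $X\bullet S=\operatorname{tr}XS$ and Frobenius norm $\|\cdot\|$. The spectral norm is $\|\cdot\|_2$. We study the pair

$$\text{(SP)}\qquad\text{minimize } C\bullet X\quad\text{subject to } A_i\bullet X=b_i\ (i=1,\dots,m),\quad X\succeq0,$$

$$\text{(SD)}\qquad\text{maximize } b^Ty\quad\text{subject to } \textstyle\sum_iy_iA_i+S=C,\quad S\succeq0,$$

where the $A_i$ are linearly independent. We assume that there are optimal solutions $X^*$ and $(y^*,S^*)$ with $X^*\bullet S^*=0$, and denote their common value by $\mathrm{opt}$.

Ye, Todd and Mizuno (1994) showed that a linear program can be solved in $O(\sqrt nL)$ iterations from an infeasible point and without regularity assumptions. The same order of iterations suffices for SDP (Nesterov and Nemirovskii (1994), Alizadeh (1995)), and their initialization carries over as well (de Klerk, Roos and Terlaky (1997)).

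Two issues remain. First, the freedom to choose the starting point affects only the factor $L$ in these bounds. Second, many semidefinite programs are solved because their solutions have low rank, and the factor $\sqrt n$ takes no account of this. Several lines of work bear on these issues:

· *Warm starts* (Yıldırım and Wright (2002), Skajaa, Andersen and Ye (2013), Nesterov (2026), Cummins, Santamaria and O'Donoghue (2026)). These skip an initial part of the path. Where a worst-case rate is proved for the remaining part, it is the usual one.

· *Low-rank interior-point methods* (Zhang and Lavaei (2017), Bellavia, Gondzio and Porcelli (2019), Chiu and Zhang (2024)). These reduce the cost of an iteration, as does the general method of Jiang et al. (2020).

· *Better barriers* (Anstreicher (2000), Lee and Sidford (2014), Song and Zhang (2026)). These help when $m$ is small compared with $n$. In low-rank applications one usually has $m\ge n$.

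· *Fast convergence under strict complementarity* (e.g., Luo, Sturm and Zhang (1998), Ding and Grimmer (2023)). The rate, or the point at which it sets in, depends on error-bound constants of the instance.

· *Width reduction and ball acceleration* (Christiano et al. (2011), Ene and Vladu (2019), Carmon et al. (2020)). These solve flow and $\ell_\infty$ regression problems with about $n^{1/3}$ linear systems, but their dependence on $1/\epsilon$ is polynomial.

We obtain an exponent below $1/2$ together with logarithmic dependence on $1/\epsilon$. Our algorithm receives a matrix $S^0\in\mathbb S^n$, which need not be feasible, and numbers $\delta>0$, $1\le k\le n$, $D\ge1$ and $R$ such that

$$S^*\text{ has at most }k\text{ eigenvalues less than }\delta,\qquad \|S^*-S^0\|\le\delta D,\tag{1}$$

$$R\ge\max\{3,\ n,\ D,\ \delta,\ 1/\delta,\ \|C\|,\ \|S^0\|,\ \|X^*\|\}.\tag{2}$$

For example, if the optimal pair is strictly complementary and $X^*$ has rank $k$, then $\delta$ may be the least positive eigenvalue of $S^*$.

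Fix $0<\epsilon\le1$ and put $L=\ln(R/\epsilon)$. An *$\epsilon$-solution* is a triple $(X,y,S)$ with $X,S\succeq0$ for which each of

$$\operatorname{dist}\big(X,\{X':A_i\bullet X'=b_i\ \forall i\}\big),\quad \Big\|\sum_iy_iA_i+S-C\Big\|,\quad X\bullet S,\quad |C\bullet X-\mathrm{opt}|,\quad |b^Ty-\mathrm{opt}|$$

is at most $\epsilon$. We find one in

$$O\Big(\Lambda\big(\sqrt k\,L+k^{1/4}D^{1/2}L^{3/4}+(DL)^{2/3}\big)\Big)\tag{3}$$

iterations, where $\Lambda=\ell\ln\ell$ and $\ell=\ln(k+D+L+16)$. The notation $\tilde O$ hides $\Lambda$. An iteration uses a constant number of eigenvalue decompositions and of linear systems of order $m+1$, in exact arithmetic. To our knowledge, no bound $n^{1/2-\Omega(1)}\ln(1/\epsilon)$ was known for arbitrary constraint matrices, even when $k=1$ and $\|S^*\|_2=O(\delta)$.

The method has three parts.

1. We truncate the logarithmic barrier so that it ignores eigenvalues above $\delta$. The path then behaves as if the barrier parameter were $k$, but self-concordance is lost.
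2. A proximal term restores self-concordance, and an inertial predictor offsets the damping that this term causes.
3. The predicted point may lie outside the cone, so the corrector works on the Lagrange multiplier, which has no cone constraint. The main estimate is that the costs of successive correctors telescope.

Several ingredients are known. Accelerated proximal iterations are due to Güler (1992); see also Lin, Mairal and Harchaoui (2015). Inequality (12) below is Nesterov's (2004) estimate, with errors handled as in Devolder, Glineur and Nesterov (2014). Compactly supported logarithmic barriers are used with inertial time stepping in contact simulation (Li et al. (2020)), and proximal terms are used in interior-point methods for SDP by Pougkakiotis and Gondzio (2022). The exponent $2/3$ is that of ball acceleration. Our contribution is the accounting of Newton iterations in Theorems 5 and 6, and the resulting bound (3).

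## 2. An artificial program and a truncated barrier

A convex $C^3$ function $\psi$ on an open convex set is *self-concordant* if it tends to infinity at the boundary and $|\psi'''[\Delta,\Delta,\Delta]|\le2\psi''[\Delta,\Delta]^{3/2}$. We also require a positive definite Hessian. Write $\|\Delta\|_u=\psi''(u)[\Delta,\Delta]^{1/2}$. The *decrement* $\lambda(u)$ is this norm of the Newton direction at $u$, and the *damped Newton method* uses the step size $1/(1+\lambda(u))$.

We use the following standard facts (Nesterov and Nemirovskii (1994, Chapter 2), Nesterov (2004, §4.1)).

**PROPOSITION 1.** *Let $\psi$ be self-concordant.*

(i) *Its restrictions to affine sets, its sums with affine functions, and its convex conjugate are self-concordant.*

(ii) *If $\|\Delta\|_u\le1/2$, then $u+\Delta$ is in the domain and $\psi(u+\Delta)\le\psi(u)+\psi'(u)\Delta+\|\Delta\|_u^2$. If $\lambda(u)\le1/2$, then $\psi(u)-\min\psi\le\lambda(u)^2$.*

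(iii) *If $\psi$ attains its minimum and $0<\eta\le1/16$, the damped Newton method started at $u$ reaches a point with $\lambda^2\le\eta$ in $O(\psi(u)-\min\psi+\ln\ln(1/\eta))$ iterations.* □

Divide $C$, $S^0$, $y^*$ and $S^*$ by $\delta$, so that henceforth $\delta=1$. Then replace $S^0$ by its projection onto $\{S:S\succeq I\}$. The projection is nonexpansive and moves $S^*$ by at most $\sqrt k$. Thus we now have

$$S^0\succeq I,\qquad\|S^*-S^0\|\le D+\sqrt k.$$

As in Ye, Todd and Mizuno (1994), an artificial variable $\theta$ carries the initial residual. Put $M=1+R\|S^0-C\|$ and consider

$$\text{(ASD)}\qquad\text{minimize } M\theta-b^Ty\quad\text{subject to}\quad U=\begin{pmatrix}C-\sum_iy_iA_i+\theta(S^0-C)&0\\0&\theta\end{pmatrix}\succeq0.$$

Let $\mathscr F\subset\mathbb S^{n+1}$ be the affine set of all matrices $U$ of this form, semidefinite or not. Let $Q$ be its direction space, which has dimension $m+1$. The set $\mathscr F$ contains $U^0=\operatorname{diag}(S^0,1)$ and $U^*=\operatorname{diag}(S^*,0)$. Choose $B\in\mathbb S^{n+1}$ with

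$$B\bullet\operatorname{diag}(A_i,0)=b_i\quad(i=1,\dots,m),\qquad B\bullet\operatorname{diag}(S^0-C,1)=M,\tag{4}$$

and define $g(U)=B\bullet(U-U^*)$. On $\mathscr F$ we have $g(U)=\mathrm{opt}-b^Ty+M\theta$. The algorithm needs $g$ only up to an additive constant. Finally, put $\Gamma=M+R\|C\|$.

**THEOREM 2.** (i) *If $U\in\mathscr F$ and $U\succeq0$, then $g(U)\ge\theta\ge0$. Moreover, $g(U^*)=0$ and $g(U^0)\le\Gamma$.*

(ii) *We have $U^0\succeq I$ and $\|U^*-U^0\|^2\le2D^2+2k+1$, and $U^*$ has at most $k+1$ eigenvalues less than $1$.*

PROOF. Write $U=\operatorname{diag}(S,\theta)$. Since $X^*\bullet S=\mathrm{opt}-b^Ty+\theta X^*\bullet(S^0-C)$,

$$g(U)=X^*\bullet S+\theta\big(M-X^*\bullet(S^0-C)\big)\ge\theta.$$

Also $g(U^0)=\mathrm{opt}+M\le\Gamma$. The other statements follow from the construction. □

Define the *truncated barrier* on positive definite matrices by

$$f(U)=\sum_j\phi(\lambda_j(U)),\qquad \phi(s)=\begin{cases}\displaystyle\int_s^1\frac{(1-u)^3}{u}\,du,&0<s\le1,\\[2mm]0,&s\ge1,\end{cases}$$

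where the $\lambda_j(U)$ are the eigenvalues. The function $\phi$ is convex and tends to infinity at $0$, and $0\le\phi(s)\le\ln(1/s)$ for $s\le1$. In particular, $f$ is convex and nonnegative, and $-\nabla f(U)\succeq0$.

For a fixed weight $0<w\le1$ and for $t>0$, let

$$F_t(U)=t\,g(U)+f(U)+\frac w2\|U-U^0\|^2,\qquad V(t)=\min_{U\in\mathscr F}F_t(U),$$

where $F_t=+\infty$ unless $U\succ0$. The minimum is attained at a unique point.

**THEOREM 3.** (i) *For $\rho\ge4$, the function $G(U)=f(U)+\frac\rho2\|U\|^2$ is self-concordant, and*

$$G''(U)[\Delta,\Delta]\ge\|U^{-1/2}\Delta U^{-1/2}\|^2+\|\Delta\|^2.\tag{5}$$

(ii) *$V$ is nonnegative and nondecreasing. For $t\ge1/\Gamma$,*

$$V(t)\le wD^2+k+2+(k+1)\ln(t\Gamma).\tag{6}$$

PROOF. (i) Put $r(s)=\phi(s)+\ln s$. Then $r'(s)=3-3s+s^2$ for $s\le1$ and $r'(s)=1/s$ for $s\ge1$. Hence $r$ is $C^3$, with $r''\ge-3$ and $|r'''|\le2$.

Express $\Delta$ in an eigenbasis of $U$. By the Daleckii–Krein formulas (Bhatia (1997, §V.3)), the second and third derivatives of $\operatorname{tr}r(U)$ along $\Delta$ are

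$$\sum_{i,j}r'[\lambda_i,\lambda_j]\Delta_{ij}^2\qquad\text{and}\qquad2\sum_{i,j,l}r'[\lambda_i,\lambda_j,\lambda_l]\Delta_{ij}\Delta_{jl}\Delta_{li},$$

where brackets denote divided differences. The first divided differences are at least $-3$, and the second are at most $1$ in absolute value. Also $\sum|\Delta_{ij}\Delta_{jl}\Delta_{li}|\le\|\Delta\|^3$, since this sum is the trace of the cube of the matrix $(|\Delta_{ij}|)$.

Put $a=\|U^{-1/2}\Delta U^{-1/2}\|$. As $f(U)=-\ln\det U+\operatorname{tr}r(U)$, we obtain (5) and

$$|G'''(U)[\Delta,\Delta,\Delta]|\le2a^3+2\|\Delta\|^3\le2(a^2+\|\Delta\|^2)^{3/2}.$$

(ii) The first statement follows from Theorem 2(i). For (6), take $U=(1-s)U^*+sU^0$ with $s=1/(t\Gamma)$. Then $t\,g(U)\le1$. Since $U\succeq(1-s)U^*+sI$, all eigenvalues of $U$ are at least $s$, and all but $k+1$ are at least $1$. Hence $f(U)\le(k+1)\ln(t\Gamma)$. By Theorem 2(ii), the quadratic term is at most $wD^2+k+1$. □

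## 3. An inertial interior-point algorithm for solving (ASD)

Fix $t$ for the moment, and write $F=F_t$ and $V=V(t)$. For a *center* $c\in\mathscr F$, which need not be semidefinite, and a multiplier $Y\in Q^\perp$, define

$$\Phi_c(U)=F(U)+2\|U-c\|^2,\qquad \hat F(c)=\min_{U\in\mathscr F}\Phi_c(U),$$

$$\Psi_c(Y)=\min_{U\in\mathbb S^{n+1}}\big\{\Phi_c(U)-Y\bullet(U-U^0)\big\}.$$

Denote the last minimizer by $\tilde U(c,Y)$. We have $\Psi_c(Y)\le\hat F(c)$, with equality when $Y$ is the gradient of $\Phi_c$ at its minimizer on $\mathscr F$.

We call $(U,Y)\in\mathscr F\times Q^\perp$ an *$\eta$-pair for $c$* if $\Phi_c(U)-\Psi_c(Y)\le\eta$. Such a pair can be computed from either side.

**LEMMA 4.** *Let $0<\eta\le1/16$.*

(i) *From $U'\in\mathscr F$ with $U'\succ0$, we can compute an $\eta$-pair for $c$ in $O(\Phi_c(U')-\hat F(c)+\ln\ln(1/\eta))$ iterations.*

(ii) *From any $Y'\in Q^\perp$, we can compute an $\eta$-pair $(U,Y)$ for $c$ in $O(\hat F(c)-\Psi_c(Y')+\ln\ln(1/\eta))$ iterations. With $\tilde U=\tilde U(c,Y)$, this pair satisfies $\|U-\tilde U\|\le1$ and $U\preceq2\tilde U$.*

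PROOF. Take $\rho=4+w$ in Theorem 3 and put $P=4c+wU^0-tB$. Up to additive constants,

$$\Phi_c(U)=G(U)-P\bullet U,\qquad-\Psi_c(Y)=G^*(P+Y)-Y\bullet U^0.\tag{7}$$

Both functions are self-concordant. The conjugate $G^*$ is finite everywhere because $G$ is strongly convex.

(i) Run the damped Newton method for $\Phi_c$ on $\mathscr F$ until $\lambda^2\le\eta$. At the final point $U$, the Newton direction $\Delta\in Q$ satisfies

$$Y:=\nabla\Phi_c(U)+\nabla^2G(U)\Delta\in Q^\perp.$$

The unconstrained function that defines $\Psi_c(Y)$ has value $\Phi_c(U)$ and decrement $\lambda$ at $U$. Proposition 1(ii) shows that $(U,Y)$ is an $\eta$-pair.

(ii) Run the method for $-\Psi_c$ on $Q^\perp$ until $\lambda^2\le\eta$. At the final point $Y$, put $\mathscr H=\nabla^2G(\tilde U)$. By (7), the gradient and Hessian of $-\Psi_c$, before restriction to $Q^\perp$, are $\tilde U-U^0$ and $\mathscr H^{-1}$. The Newton direction $\Delta\in Q^\perp$ therefore satisfies

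$$U:=\tilde U+\mathscr H^{-1}\Delta\in\mathscr F,\qquad\|U-\tilde U\|_{\tilde U}=\lambda.\tag{8}$$

Apply the first inequality of Proposition 1(ii) to the function defining $\Psi_c(Y)$, at its minimizer $\tilde U$. This gives $U\succ0$ and $\Phi_c(U)-\Psi_c(Y)\le\lambda^2$. The last two claims follow from (5) and (8).

In both cases the iteration count is that of Proposition 1(iii). □

We now fix the parameters

$$\nu=\max\{k,(D^2/L)^{1/3}\},\qquad w=\min\{1,\nu L/D^2\},\qquad h=\nu^{-1/2}w^{-1/4}.\tag{9}$$

Note that $h\le1$, because $\nu\ge1$ and $\nu^3\ge D^2/L$.

Let $t_j=(1+h)^j/\Gamma$. Let $J$ be the first index with $t_J\ge(R/\epsilon)^{\kappa}$, where $\kappa\ge1$ is an absolute constant chosen in §4. Let $\Omega$ be the right-hand side of (6) at $t=t_J$. Since $\Gamma\le R^{O(1)}$, we have $J=O(L/h)$ and $\Omega=O(\nu L)$. Finally, put

$$\alpha=\frac{\sqrt w}5,\qquad\beta=\frac{1-\alpha}{1+\alpha},\qquad\eta=\frac{\alpha^3}4,\qquad T=\Big\lceil\frac1\alpha\ln\frac{4(3+2\Omega)}{\alpha^2}\Big\rceil.$$

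**Inertial Predictor-Corrector Algorithm.** Start from $U^0$. For $j=1,\dots,J$, perform the following stage with $t=t_j$.

*Initial step.* Set $x_0=c_0=U^{j-1}$. Compute an $\eta$-pair $(U_0,Y_0)$ for $c_0$ by Lemma 4(i), starting from $U^{j-1}$. Then perform the next two steps for $i=0,\dots,T-1$.

*Predictor step.* With $\Pi_Q$ the orthogonal projection onto $Q$, set

$$d_i=\tfrac14\Pi_Q\big(c_i-\tilde U(c_i,Y_i)\big),\qquad x_{i+1}=c_i-d_i,\qquad c_{i+1}=x_{i+1}+\beta(x_{i+1}-x_i).$$

*Corrector step.* Compute an $\eta$-pair $(U_{i+1},Y_{i+1})$ for $c_{i+1}$ by Lemma 4(ii), starting from $Y_i$.

*End of the stage.* Set $U^j=U_T$.

A single corrector may take many Newton iterations. The next theorem shows that the initial error of a stage is paid for only once, and not in each of its $T$ correctors.

**THEOREM 5.** *Suppose that a stage begins with error $E=F(x_0)-V\le3+2\Omega$. Then it takes $O(E+T\ln\ln(1/\eta))$ iterations and ends with*

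$$F(U_T)+2\|U_T-c_T\|^2\le V+1.$$

PROOF. Let $x^*$ minimize $F$ on $\mathscr F$. The function $\hat F$ is a Moreau envelope on $\mathscr F$. It is therefore convex, has a $4$-Lipschitz gradient, and has minimum value $V$ at $x^*$. Since $F$ is strongly convex with modulus $w$, both $\hat F$ and $c\mapsto\Psi_c(Y)$ are strongly convex with modulus $4w/(4+w)\ge16\alpha^2$. The gradient of the latter function is $4(c-\tilde U(c,Y))$.

*Two bounds on $\hat F$.* Put $m_i=\Psi_{c_i}(Y_i)$, so that $\hat F(c_i)\le m_i+\eta$. For every $u\in\mathscr F$ we have $u-c_i\in Q$, and hence

$$\hat F(u)\ge\Psi_u(Y_i)\ge m_i+16\,d_i\bullet(u-c_i)+8\alpha^2\|u-c_i\|^2.\tag{10}$$

Thus $u\mapsto\hat F(u)-m_i-16d_i\bullet(u-c_i)$ is nonnegative, has a $4$-Lipschitz gradient, and is at most $\eta$ at $c_i$. Its gradient $e$ at $c_i$ must then satisfy $\|e\|^2\le8\eta$. It follows that

$$\hat F(x_{i+1})\le m_i+\eta-16\|d_i\|^2+\|e\|\|d_i\|+2\|d_i\|^2\le m_i-12\|d_i\|^2+2\eta.\tag{11}$$

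*Convergence.* Define $z_i$ by $(1+\alpha)c_i=x_i+\alpha z_i$. Then $z_0=x_0$, and the predictor formula gives $\alpha z_{i+1}=x_{i+1}-(1-\alpha)x_i$. Put

$$\mathscr E_i=\hat F(x_i)-V+8\alpha^2\|z_i-x^*\|^2,\qquad p=c_i-(1-\alpha)x_i-\alpha x^*.$$

Then

$$p-d_i=\alpha(z_{i+1}-x^*),\qquad p=\alpha\big((1-\alpha)z_i+\alpha c_i-x^*\big).$$

Add (10) at $u=x_i$ and at $u=x^*$, with weights $1-\alpha$ and $\alpha$, and use (11). This gives

$$\hat F(x_{i+1})-V\le(1-\alpha)(\hat F(x_i)-V)+16\,d_i\bullet p-12\|d_i\|^2-8\alpha^3\|c_i-x^*\|^2+2\eta.$$

Now $16d_i\bullet p-8\|d_i\|^2=8\|p\|^2-8\|p-d_i\|^2$. By convexity,

$$\|p\|^2\le\alpha^2(1-\alpha)\|z_i-x^*\|^2+\alpha^3\|c_i-x^*\|^2.$$

Therefore

$$\mathscr E_{i+1}+4\|d_i\|^2\le(1-\alpha)\mathscr E_i+2\eta.\tag{12}$$

Strong convexity and $\hat F\le F$ give $\mathscr E_0\le2E$. By the choice of $T$ and $\eta$,

$$\mathscr E_T\le2Ee^{-\alpha T}+2\eta/\alpha\le\alpha^2,\qquad4\sum_{i<T}\|d_i\|^2\le2E+2\eta T.\tag{13}$$

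So both $\|z_T-x^*\|^2$ and $\|x_T-x^*\|^2$ are at most $1/8$. The same holds for their convex combination $c_T$, and hence

$$\hat F(c_T)\le F(x^*)+2\|x^*-c_T\|^2\le V+\tfrac14.\tag{14}$$

As $\Phi_{c_T}(U_T)\le\hat F(c_T)+\eta$, the stated inequality follows.

*Cost of the correctors.* By Lemma 4, the corrector started from $Y_i$ takes $O(\gamma_i+\ln\ln(1/\eta))$ iterations, where $\gamma_i=\hat F(c_{i+1})-\Psi_{c_{i+1}}(Y_i)$. The second inequality in (10) gives

$$\gamma_i\le\hat F(c_{i+1})-\hat F(c_i)+\eta+16\,d_i\bullet(c_i-c_{i+1}).$$

By the predictor formula, $c_i-c_{i+1}=(1+\beta)d_i+\beta(x_i-c_i)$. By (10) and (11),

$$16\,d_i\bullet(x_i-c_i)\le\hat F(x_i)-m_i\le\hat F(x_i)-\hat F(x_{i+1})+2\eta.$$

Consequently

$$\gamma_i\le\big[\hat F(c_{i+1})-\hat F(c_i)\big]+\beta\big[\hat F(x_i)-\hat F(x_{i+1})\big]+32\|d_i\|^2+3\eta.$$

Both brackets telescope. Using (13), (14) and $\hat F\ge V$, we obtain

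$$\sum_{i<T}\gamma_i\le\tfrac14+17E+19\eta T.$$

Finally, the initial step starts with $\Phi_{c_0}(x_0)-\hat F(c_0)\le E$. Summing the counts in Lemma 4 completes the proof. □

**THEOREM 6.** *The algorithm terminates within the number of iterations given in* (3), *and the conclusion of Theorem 5 holds in every stage.*

PROOF. Write $V_j=V(t_j)$ for $j\ge-1$, and put $q_j=V_j-V_{j-1}$. By Theorem 3(ii), $0\le q_j\le\Omega$ for $0\le j\le J$. Since $F_{t_0}(U^0)\le1$, we also have $q_0\le1$.

We prove by induction that $F_{t_j}(U^j)\le V_j+1$. This holds for $j=0$. Because $F_t$ is affine in $t$,

$$F_{t_j}=(2+h)F_{t_{j-1}}-(1+h)F_{t_{j-2}}.$$

Evaluate this at $U^{j-1}$. The initial error $E_j$ of stage $j$ then satisfies

$$E_j\le(2+h)(V_{j-1}+1)-(1+h)V_{j-2}-V_j\le3+(1+h)q_{j-1}-q_j.\tag{15}$$

In particular $E_j\le3+2\Omega$, so Theorem 5 applies and the induction continues.

Summing (15) gives

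$$\sum_{j=1}^JE_j\le3J+1+h\Omega=O(J+h\nu L).$$

We have $1/w\le D^2$ and $\Omega=O(\nu L)$, so $T\ln\ln(1/\eta)=O(\Lambda w^{-1/2})$. The total number of iterations is therefore

$$O\big(h\nu L+\Lambda w^{-1/2}L/h\big)=O\big(\Lambda L\sqrt\nu\,w^{-1/4}\big).$$

If $\nu=k$, then $L\sqrt\nu\,w^{-1/4}=\max\{\sqrt kL,\ k^{1/4}D^{1/2}L^{3/4}\}$. Otherwise $\nu^3=D^2/L$ and $w=\nu^{-2}$, and this quantity equals $\nu L=(DL)^{2/3}$. □

## 4. Analysis of the output

Let $t=t_J$, let $c$ be the last center, and let $(U,Y)$ be the last pair. Put $\tilde U=\tilde U(c,Y)$. The matrix $U=\operatorname{diag}(S,\theta)\in\mathscr F$ determines $(y,S)$. Let $X$ be the leading $n\times n$ block of

$$\bar X=-\nabla f(\tilde U)/t\succeq0.$$

The algorithm sets all but the $k$ largest eigenvalues of $X$ to zero, restores the original scale of $(y,S)$, and returns the result.

**THEOREM 7.** *Suppose that* (SP) *and* (SD) *have a complementary optimal pair, and that $S^0,\delta,k,D,R$ satisfying* (1) *and* (2) *are given. Then the algorithm returns an $\epsilon$-solution with $\operatorname{rank}X\le k$ in*

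$$O\Big(\Lambda\big(\sqrt k\,L+k^{1/4}D^{1/2}L^{3/4}+(DL)^{2/3}\big)\Big)$$

*iterations.*

PROOF. Only the accuracy remains to be checked. Call a quantity *negligible* if its absolute value is at most $R^{O(1)}(\Omega+1)/t$, with an exponent independent of $\kappa$. We have $\Omega+1\le R^{O(1)}(1+\ln t)$ and $t\ge(R/\epsilon)^\kappa$. For a sufficiently large absolute constant $\kappa$, each of the finitely many negligible quantities below is therefore at most $\epsilon/R$. This leaves room for restoring the scale.

By Theorem 6, $F_t(U)\le\Omega+1$ and $\|U-c\|\le1$. Hence

$$0\le\theta\le g(U)\le(\Omega+1)/t,\qquad\|U-U^0\|^2\le2D^2(\Omega+1).\tag{16}$$

The dual residual is $\theta\|S^0-C\|$, and $\mathrm{opt}-b^Ty=g(U)-M\theta$. Both are negligible.

Put $\bar X'=B-Y/t$. Since $Y\in Q^\perp$, this matrix satisfies equations (4) in place of $B$. Its leading block $X'$ thus satisfies $A_i\bullet X'=b_i$ for all $i$. The optimality condition for $\tilde U$ reads

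$$t(\bar X-\bar X')=w(\tilde U-U^0)+4(\tilde U-c).$$

By (16) and Lemma 4(ii), both the right-hand side and $U$ have norm at most $R^{O(1)}\sqrt{\Omega+1}$. So $\|X-X'\|$ and $(\bar X-\bar X')\bullet U$ are negligible.

Next, $U\preceq2\tilde U$ and $-s\phi'(s)\le1$ give

$$0\le X\bullet S\le\bar X\bullet U\le2\bar X\bullet\tilde U\le2(n+1)/t.$$

Equations (4) for $\bar X'$ also give $C\bullet X'-b^Ty=\bar X'\bullet U-M\theta$, which is now seen to be negligible. Hence $C\bullet X'-\mathrm{opt}$ and $C\bullet X-\mathrm{opt}$ are negligible.

Finally, $X'\bullet S^*=C\bullet X'-\mathrm{opt}$, so $X\bullet S^*$ is negligible. At least $n-k$ eigenvalues of $S^*$ are at least $1$. Therefore $X\bullet S^*$ is at least the sum of the $n-k$ smallest eigenvalues of $X$. Deleting these eigenvalues changes $X$ by a matrix of negligible norm and does not increase $X\bullet S$. □

Taking $S^0=0$ and $D=\chi\sqrt n$ gives the cold-start bound.

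**COROLLARY 8.** *Suppose that a complementary optimal pair has at most $k$ eigenvalues of $S^*$ below $\delta$ and satisfies $\|S^*\|_2\le\chi\delta$. Let $\delta$, $k$, $\chi\ge1$ and $R$ be given. Then an $\epsilon$-solution can be found in*

$$\tilde O\Big(\big(\chi^{2/3}n^{1/3}+\chi^{1/2}(nk)^{1/4}\big)L\Big)$$

*iterations. For $\chi=O(1)$ and $k\le n^{1/3}$, this is $\tilde O(n^{1/3}L)$.* □

**COROLLARY 9.** *Under the assumptions of Theorem 7 with $D\le\sqrt k$, the algorithm takes $\tilde O(\sqrt kL)$ iterations.* □

If $k=n$, $S^0=0$ and $\delta\ge\|S^*\|$, then (1) holds with $D=1$. Corollary 9 thus recovers the classical bound, up to the factor $\Lambda$, for every SDP that has a complementary optimal pair.

Our last corollary concerns the nuclear norm $\|Z\|_*$, the sum of the singular values of $Z$.

**COROLLARY 10.** *Consider the problem of minimizing $\|Z\|_*$ over $Z\in\mathbb R^{p\times q}$, $p\le q$, subject to linearly independent equations $B_i\bullet Z=b_i$. Suppose that, for some optimal $y^*$ of the dual problem $\max\{b^Ty:\|\sum_iy_iB_i\|_2\le1\}$, the matrix $W=\sum_iy_i^*B_i$ has at most $k$ singular values above $1-\gamma$. Let $1\le k\le p$, $0<\gamma\le1$ and $R\ge\max\{2(p+q)/\gamma,\ 2\,\mathrm{opt}\}$ be given. Then*

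$$\tilde O\Big(\big(\gamma^{-2/3}p^{1/3}+\gamma^{-1/2}(pk)^{1/4}\big)L\Big)$$

*iterations suffice to find $Z$ within distance $\epsilon$ of the feasible set with $\|Z\|_*\le\mathrm{opt}+\epsilon$.*

PROOF. The norm $\|Z\|_*$ is the minimum of $\frac12\operatorname{tr}X$ over $X\succeq0$ with off-diagonal block $Z$. The resulting SDP and its dual are strictly feasible, and

$$S^*=\frac12\begin{pmatrix}I&-W\\-W^T&I\end{pmatrix}.$$

Apply Theorem 7 with $S^0=I/2$, $\delta=\gamma/2$ and $D=\sqrt{2p}/\gamma$. □

Dual certificates with such a margin are the usual tool for proving exact low-rank recovery (e.g., Candès and Recht (2009)). Corollary 10 needs no further property of the measurements.

## 5. Further discussion

We first describe the linear algebra. In an eigenbasis of $U$, the operator $\nabla^2G(U)$ multiplies the $(i,j)$ entry of a matrix by $\phi'[\lambda_i,\lambda_j]+4+w$. The Newton direction in Lemma 4(i) minimizes a quadratic with this Hessian over $Q$. The point (8) is the projection of $\tilde U$ onto $\mathscr F$ in the corresponding metric. Each is thus found from one positive definite system of order $m+1$.

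The matrix $\tilde U$ has the same eigenvectors as $P+Y$. Each of its eigenvalues solves a scalar equation $\phi'(s)+(4+w)s=z$, which is at most cubic. The projection $\Pi_Q$ uses one fixed system. We have bounded the number of iterations only, and make no claim about total running time compared with methods that update their Newton systems.

The Frobenius norm in (1) can be adapted to prior information. Given a positive definite estimate $\hat S$, we may first apply the congruence $S\mapsto\hat S^{-1/2}S\hat S^{-1/2}$. The parameters and the accuracy are then measured in the new coordinates.

A hypothesis on $S^*$ is natural, because low rank of $X^*$ alone does not exclude general linear programming. A linear program with solution $x^*$ is an SDP with diagonal data, and it has the rank-one solution $vv^T$ with $v_j=\sqrt{x_j^*}$. A bound in terms of $\operatorname{rank}X^*$ alone would therefore apply to every linear program.

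At the other extreme, take $b=0$. Suppose that some $y$ satisfies $\|C-\sum_iy_iA_i\|_2\le1$, and that we seek one with norm at most $1+\gamma$, where $0<\gamma\le1$. Apply Corollary 8 to the two matrix inequalities expressing the bound $1+\gamma/2$, with $k=1$, $\chi=O(1/\gamma)$ and $\epsilon=\gamma/2$. This takes $\tilde O(n^{1/3}\gamma^{-2/3}L)$ iterations. For diagonal matrices these are the exponents of Ene and Vladu (2019) and Carmon et al. (2020). Lowering the exponent $1/3$ in Corollary 8 would thus also improve their bound for $\ell_\infty$ regression. We have not proved a lower bound, and we do not know whether the middle term of (3) is necessary.

Finally, unlike the homogeneous self-dual method, our algorithm uses a bound on $\|X^*\|$ and does not detect infeasibility. That bound enters the iteration count only through its logarithm. It remains open whether (3) can be attained within a self-dual embedding.
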